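\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dif}{\,\mathrm d}

\title{A Streaming Spectral Approach for the Dynamic Bradley-Terry Model
with Sparse Comparisons and Rough Opponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ratings of teams and products drift over time, and a rating is of limited use without a measure of its uncertainty. In the dynamic Bradley-Terry model with $n$ items, $M$ comparisons per pair and bandwidth $h$, Kernel Rank Centrality is known to be asymptotically normal. That theorem requires $Mh\to\infty$ and three derivatives of every score. We introduce Streaming Rank Centrality, which runs a Markov chain through the comparisons in chronological order and smooths afterwards. Let $N=nM$, and let the scores and the unknown comparison intensities be merely $\gamma$-H\"older. The new ranker is asymptotically normal as soon as $h\to0$, $Nh\to\infty$ and $N^{1-4\gamma}h\to0$. The last condition is automatic for $\gamma\ge1/4$, and no estimator has the same accuracy when $N^{1-4\gamma}h\to\infty$. The leading bias of an item depends on its own score curve only. We deduce that an $s$-smooth score can be estimated at the rate $N^{-s/(2s+1)}$ if and only if $\gamma\ge s/(4s+2)$. A reweighted version has the Cram\'er--Rao covariance, up to the usual kernel factor. The normal approximation extends to all $n$ scores at once and to expander schedules.
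\end{abstract}

\section{Introduction}

Sports leagues, recommender systems and online leaderboards collect pairwise comparisons over long periods, during which the items change in strength. Their users want a current rating together with a confidence interval. This paper asks how few comparisons, and how little regularity in time, suffice for such an interval.

The standard model for these data is that of \citet{BT}. In the static case, the spectral method Rank Centrality \citep{NOS} has a detailed distribution theory \citep{GSZ,FLWY}, and entrywise guarantees for likelihood and spectral estimators are available on general graphs \citep{HLX,YM}. Time-varying scores bring a further difficulty. An item is measured only against its opponents, so their movements enter its rating.

Dynamic scores have been estimated by Bayesian filtering \citep{Glickman}, by kernel-weighted likelihood \citep{Bong} and by nearest-neighbor Rank Centrality \citep{KT}. The closest work is \citet{Tian}, whose Kernel Rank Centrality (KRC) smooths the outcomes of each pair and then computes a stationary distribution. Their main theorem gives the asymptotic normality of a fixed number of coordinates when all scores have three continuous derivatives and
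\begin{equation}\label{old}
n\to\infty,\qquad Mh\to\infty,\qquad nMh^7\to0 .
\end{equation}
These conditions force $M\gg n^{1/6}$ comparisons for every pair, and $M\gg n^{1/4}$ at the optimal bandwidth. \citet{LSTS} develop tests and confidence bands for dynamic ranks from the same estimator. \citet{LST} prove a normal limit for grouped scores, again with three derivatives and $Mh\to\infty$.

We exchange the order of ranking and smoothing. After each comparison the loser passes a small fraction of its rating to the winner, and the kernel is applied to the resulting path. The update has several ancestors. It is a sequential form of the fair scores of \citet{Daniels}, and it resembles the cash-passing computation of PageRank by \citet{APC}. Averaging the path is the device of \citet{PJ}; see \citet{LS} for linear recursions with a constant step. Averaged Elo ratings are studied by \citet{OZ}, and Elo with drifting skills by \citet{Zanetti}. Unlike Elo, our update is linear, so its mean solves a closed differential equation.

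Our main contribution is a normal limit theorem for this ranker that improves the theorem of \citet{Tian} in four respects. First, each \emph{item}, rather than each pair, needs a growing number of comparisons in the window. Second, a H\"older condition replaces the three derivatives, and the opponents drop out of the leading bias. For instance, a twice differentiable score is estimated at the rate $(nM)^{-2/5}$ when all other scores are only $1/5$-H\"older, and we prove that $1/5$ cannot be lowered. Third, reweighting as in the static methods of \citet{MG} and \citet{FLWY} reduces the covariance to the Cram\'er--Rao form. Fourth, the approximation holds jointly for all scores, for bounded or growing $n$, and on incomplete schedules.

Estimating a smooth component in the presence of rougher ones is a theme of \citet{FZ}. Our smoothness threshold has the same value as that of \citet{KBRW} for treatment effects, and it is a local form of the exponent $1/4$ of \citet{BR}. We know of no earlier result of this kind for paired comparisons.

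Section \ref{sec_model} describes the model and Section \ref{sec_method} the ranker. Section \ref{sec_theo} states the theoretical results, and Section \ref{sec_diss} discusses their limits. All proofs are in the appendix.

\section{Dynamic Bradley-Terry model}\label{sec_model}

There are $n\ge2$ items with positive scores $\pi(u)=(\pi_1(u),\dots,\pi_n(u))^\top$ that sum to one at each time $u\in[0,1]$. We work with $w=n\pi$, whose entries are of order one. Item $j$ beats item $i$ at time $u$ with probability
\[
y^*_{ij}(u)=\frac{w_j(u)}{w_i(u)+w_j(u)} .
\]
Let $e_i$ be the coordinate vectors and $\HH=\{x\in\mathbb R^n:\one^\top x=0\}$. For a symmetric array $c$, put $L[c]=\sum_{i<j}c_{ij}(e_i-e_j)(e_i-e_j)^\top$, with pseudoinverse $L[c]^+$. Fix a constant $\kappa\ge2$.

\begin{assumption}[Dynamic Bradley-Terry model]\label{A1}
The pairs $\{i,j\}$ meet at the points of independent Poisson processes on $[0,1]$ with intensities $Ng_{ij}\lambda_{ij}(u)$. Given these times, the outcomes are independent with probabilities $y^*_{ij}(u)$. The schedule $g$ is symmetric and nonnegative, $\max_i\sum_{j\ne i}g_{ij}\le1$, and $x^\top L[g]x\ge\|x\|_2^2/\kappa$ for $x\in\HH$.
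\end{assumption}

The unknown functions $\lambda_{ij}=\lambda_{ji}$ will be of order one, so each item takes part in about $N$ comparisons. The main example is the \emph{round robin} $g_{ij}=1/n$, $N=nM$. With $\lambda\equiv1$, each pair then meets $M$ times on average at uniform times, and $M$ may be much smaller than one. Lemma \ref{L_fixed} treats designs in which these numbers are fixed, as in \citet{Tian}. Normalized adjacency matrices of expander graphs are also admissible. We set
\[
T=1\quad\text{if }\min_{i\ne j}g_{ij}\ge\frac1{\kappa n},\qquad T=\log(en)\quad\text{otherwise.}
\]

\section{Streaming Rank Centrality}\label{sec_method}

\subsection{Method}

Choose a starting time $t_0\in[0,1)$, a step size $0<\eta\le1/(2\kappa)$ and deterministic symmetric weights $a_{ij}\in[1/\kappa,\kappa]$. The default is $a_{ij}=1$. For a target time $t$ and a kernel $K$, put $\phi(u)=h^{-1}K((u-t)/h)$. Algorithm \ref{alg} defines Streaming Rank Centrality (SRC).

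\begin{algorithm}[h]
\caption{Streaming Rank Centrality}\label{alg}
\begin{algorithmic}[1]
\STATE Set $X(t_0)=\one$ and read the comparisons after $t_0$ in chronological order.
\STATE Whenever $j$ beats $i$, replace $X$ by $X+\eta a_{ij}X_i(e_j-e_i)$.
\RETURN $\hat w(t)=\int\phi(u)X(u)\dif u$ and $\hat\pi(t)=\hat w(t)/n$.
\end{algorithmic}
\end{algorithm}

Given the data, $X(u)/n$ is the distribution of a random walker who may follow each result from the loser to the winner. The mean $m=\E X$ satisfies
\begin{equation}\label{mean}
\dot m(u)=-rB(u)m(u),\qquad r=\eta N,\qquad B(u)x=\sum_{i\ne j}q_{ij}(u)x_i(e_i-e_j),
\end{equation}
where $q_{ij}=a_{ij}g_{ij}\lambda_{ij}y^*_{ij}$. Since $w_iq_{ij}=w_jq_{ji}$, we have $B(u)w(u)=0$, whatever the intensities are. Thus $m$ follows $w$ with a delay of order $T/r$, and $\hat w(t)$ estimates
\[
\bar w(t)=\int\phi(u)w(u)\dif u .
\]

\subsection{Advantages of Streaming Rank Centrality}

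An average of Bradley-Terry probabilities does not correspond to the average of the scores. For an illustration, take a round robin with $n$ odd and $w_1\equiv1$. Give half of the opponents the score $1+\xi(u)$ and the other half $1-\xi(u)$, where $\xi(u)=\frac12\operatorname{sgn}(u-t)|u-t|^\gamma$. After smoothing with a symmetric probability kernel, any two opponents are evenly matched, while item 1 beats each of them with probability
\[
p_h=\int\frac{2\phi(u)}{4-\xi(u)^2}\dif u,\qquad p_h-\frac12\asymp h^{2\gamma}.
\]
These are exactly the probabilities of a static model with $w_1-1\asymp h^{2\gamma}$. Given these noise-free inputs, KRC and the weighted likelihood both return that wrong value, although item 1 never changes. In SRC the delay $T/r$ takes the place of $h$ in this error, and the delay can be far shorter than the bandwidth. SRC also needs neither a connected comparison graph in the window nor a nonnegative kernel.

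\subsection{On-line ranking and reweighting}\label{sec_two}

A comparison changes two coordinates of $X$, and each coordinate is piecewise constant. The integral $\hat w(t)$ can therefore be maintained with $O(1)$ operations per comparison. A kernel supported on $[-1,0]$ uses past data only.

When $t\ge2h$, the weights can be learned from earlier data. Run the update with unit weights on $[0,t-h]$, and let $\tilde w$ be $X(t-h)$ with its entries clipped to $[1/\kappa,\kappa]$. Then apply Algorithm \ref{alg} with the same step size, $t_0=t-h$ and $a_{ij}=2/(\tilde w_i+\tilde w_j)$. We call this \emph{two-stage SRC}.

\section{Learning Theory}\label{sec_theo}

This section gives the rates of convergence of SRC, its limiting distribution and the corresponding lower bounds. Fix $\gamma\in(0,1/2)$. Smoother functions, such as Lipschitz ones, satisfy the next condition for every such $\gamma$.

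\begin{assumption}[Scores and intensities]\label{A2}
Each of the functions $F=w_i$ and $F=\lambda_{ij}$ takes values in $[1/\kappa,\kappa]$ and satisfies $|F(u)-F(v)|\le\kappa|u-v|^\gamma$.
\end{assumption}

\begin{assumption}[Kernel]\label{A3}
$K$ is a fixed function of bounded variation that vanishes outside $[-1,1]$, with $\int K^2>0$. Moreover, $t\in[0,1]$, $0<h\le1$, and $\phi$ vanishes outside $[t_0,1]$.
\end{assumption}

For $s\ge1/2$ and $k=\lceil s\rceil-1$, we call a function \emph{$s$-smooth} if its derivatives of orders $0,\dots,k$ are bounded by $\kappa$ and the last one is $(s-k)$-H\"older with constant $\kappa$. The kernel has \emph{order $s$} if $\int K=1$ and $\int v^jK(v)\dif v=0$ for $1\le j\le k$. Positive constants $c,c_0,C,\dots$ depend only on $\kappa,\gamma,K$ and $s$. Limits are taken along arbitrary sequences of models, and $n$ need not diverge.

\begin{lemma}[Fixed numbers of comparisons]\label{L_fixed}
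Suppose instead that each pair with $g_{ij}>0$ meets exactly $M_{ij}=Ng_{ij}\int\lambda_{ij}$ times, at independent times with density proportional to $\lambda_{ij}$. Let $M_*$ be the smallest of these numbers and assume $\epsilon=(\log n/M_*)^{1/4}\to0$. For each pair, keep a uniformly random subset of $\min(P_{ij},M_{ij})$ comparisons, where the $P_{ij}$ are independent Poisson variables with means $(1-\epsilon)M_{ij}$. The retained data are within total variation distance $o(1)$ of Assumption \ref{A1} with $(1-\epsilon)N$ in place of $N$.
\end{lemma}

Hence our statements about SRC in probability or in distribution apply to fixed designs whenever $M_*\gg\log n$. This covers the whole range \eqref{old}. The error bounds involve the two quantities
\[
\eps=\frac{T^2}{(\eta N)^{\gamma}},\qquad \zeta=\frac{T}{\eta Nh}.
\]
The first bounds the drift of the scores during the delay. The second is the ratio of the delay to the bandwidth.

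\begin{theorem}[Rates of convergence]\label{T_rate}
Under Assumptions \ref{A1}--\ref{A3} there are $c_0$ and $C$ such that, if $p\ge2$, $p\eta\le c_0$, $\eps\le c_0$ and $\zeta\le1$, then
\begin{equation}\label{rate}
\max_k\|\hat w_k(t)-\bar w_k(t)\|_{L^p}\le C\Big(\sqrt{\frac p{Nh}}+\eps^2+\zeta\Big).
\end{equation}
In particular, let $T=1$ and $\gamma\ge1/4$, let all $w_i$ be $s$-smooth, and let $K$ have order $s$. Then
\[
\E\frac{\|\hat\pi(t)-\pi(t)\|_2}{\|\pi(t)\|_2}\le C\Big(\frac1{\sqrt{Nh}}+h^s\Big),\qquad
\E\frac{\|\hat\pi(t)-\pi(t)\|_\infty}{\|\pi(t)\|_\infty}\le C\Big(\sqrt{\frac{\log n}{Nh}}+h^s\Big),
\]
provided $\eta=c_0/p$ and $Nh\ge Cp$, with $p=2$ and $p=2\log(en)$ respectively.
\end{theorem}

For $s=2$ this gives the rates of \citet[Theorem 1]{Tian} without \eqref{old}, and with $\log n$ in place of $\log(nM)$. The essential feature of \eqref{rate} is that $\eps$ appears squared. The bias of $X(u)$ is $O(\eps)$, and its first-order part cancels on averaging over time.

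We turn to the limiting distribution. With all functions evaluated at $t$, put
\[
f_{ij}=g_{ij}\lambda_{ij}y^*_{ij}y^*_{ji},\qquad b_{ij}=a_{ij}(w_i+w_j),\qquad J=\operatorname{diag}(w)-ww^\top/n,
\]
and, with products of arrays taken entrywise,
\[
\Sigma=J\,L[bf]^+L[b^2f]\,L[bf]^+J,\qquad \Sigma^*=J\,L[f]^+J .
\]

\begin{theorem}[Asymptotic normality]\label{T_clt}
Let Assumptions \ref{A1}--\ref{A3} hold. Let $S$ be a nonempty set of items and $\ell=\log(3|S|)$. If
\begin{equation}\label{cond}
\eta\ell^3\to0,\qquad h^\gamma\ell^2\to0,\qquad \sqrt{Nh\ell}\,(\eps^2+\zeta)\to0,
\end{equation}
then, with $Z\sim\mathcal N(0,\Sigma\int K^2)$ and the supremum taken over all rectangles $A\subset\mathbb R^S$,
\[
\sup_A\Big|\P\Big(\sqrt{Nh}\,\big(\hat w(t)-\bar w(t)\big)_S\in A\Big)-\P(Z_S\in A)\Big|\to0 .
\]
If $T=1$ and $|S|$ is bounded, then \eqref{cond} holds whenever
\begin{equation}\label{new}
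h\to0,\qquad Nh\to\infty,\qquad N^{1-4\gamma}h\to0,
\end{equation}
with the step size
\begin{equation}\label{step}
\eta=\max\big\{(Nh)^{-1/4},\,(N^{1-4\gamma}h)^{1/(8\gamma)}\big\}.
\end{equation}
\end{theorem}

For a round robin with $\gamma\ge1/4$, condition \eqref{new} says only that $h\to0$ and $nMh\to\infty$. If $Nh$ stays bounded and $t_0=t-h$, an item is never compared in the window with probability at least $e^{-2\kappa Nh}$, so its estimate cannot be asymptotically normal.

The centering $\bar w_k$ involves item $k$ alone. For a $3$-smooth $w_k$ and a symmetric probability kernel, it equals $w_k(t)+\frac12h^2\ddot w_k(t)\int v^2K(v)\dif v+O(h^3)$. A condition like $Nh^7\to0$ is needed only if one wishes to drop this last term.

For Lipschitz scores and intensities, take $\gamma=1/3$ and $\eta=(Nh)^{-1/4}$, so that $\sqrt{Nh}\,\eps^2=T^4h^{2/3}$. Then \eqref{cond} holds for the set of \emph{all} items, on every admissible schedule, once $\min(Nh,1/h)\gg\log^{12}(3n)$. This is implied by \eqref{old}.

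\begin{theorem}[Efficiency]\label{T_eff}
Let Assumptions \ref{A1}--\ref{A3} hold.
\begin{enumerate}
\item[(i)] For all weights, $\Sigma\succeq\Sigma^*$ and $c\le\Sigma^*_{kk}\le\Sigma_{kk}\le C$. For a round robin,
\begin{equation}\label{diag}
\Sigma_{kl}=1_{\{k=l\}}\,w_k^2\,\frac{\sum_{j\ne k}b_{kj}^2f_{kj}}{(\sum_{j\ne k}b_{kj}f_{kj})^2}+O(n^{-1/2}).
\end{equation}
\item[(ii)] If $t\ge2h$, $|S|$ is bounded and \eqref{cond} holds, then two-stage SRC satisfies the conclusion of Theorem \ref{T_clt} with $\Sigma^*$ in place of $\Sigma$. Substituting $\tilde w$ for $w(t)$ in $\Sigma^*$ changes its entries on $S\times S$ by $o_p(1)$.
\end{enumerate}
\end{theorem}

The matrix $NL[f]$ is the Fisher information per unit time for the log-scores, and $J$ is the Jacobian of $w$ with respect to them. Hence $\Sigma^*/(Nh)$ is the Cram\'er--Rao bound for static scores observed during a time $h$. For $a\equiv\lambda\equiv1$, the leading term of \eqref{diag} gives the KRC variance of \citet[Theorem 2]{Tian}. By the Cauchy--Schwarz inequality, it is strictly larger than the efficient one unless all opponents of $k$ are equally strong. When the intensities are known, part (ii) yields feasible confidence intervals.

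Next, suppose that only the quantity of interest is smooth. We consider a score, $\theta=w_1$, and a winning probability, $\theta=\rho:=w_1/(w_1+w_2)$. Let $\mathcal P_s(\theta)$ be the set of round-robin models that satisfy Assumption \ref{A2} and in which $\theta$ is $s$-smooth. Let $U$ be the vector of orthonormal polynomials of degree less than $s$ on $[-1,1]$. Then $K_s(v)=U(0)^\top U(v)1_{\{|v|\le1\}}$ is a kernel of order $s$. We take $t_0=t-h$, estimate $w_1(t)$ by SRC with kernel $K_s$, and estimate $\rho(t)$ by
\[
\hat\rho(t)=U(0)^\top\hat D^{-1}\int_{-1}^1U(v)X_1(t+hv)\dif v,\qquad
\hat D=\int_{-1}^1U(v)U(v)^\top(X_1+X_2)(t+hv)\dif v .
\]
The matrix $\hat D$ is invertible because $X$ stays positive.

\begin{theorem}[Rough opponents]\label{T_oracle}
Fix $t\in(0,1)$ and $s\ge1/2$, and let $\gamma\ge s/(4s+2)$. For $\theta\in\{w_1,\rho\}$, the following hold as $N\to\infty$, uniformly in $n$ and over $\mathcal P_s(\theta)$.
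\begin{enumerate}
\item[(i)] If $h=N^{-1/(2s+1)}$ and $\eta=c_0/2$, then $\hat\theta(t)-\theta(t)=O_p(N^{-s/(2s+1)})$.
\item[(ii)] If $Nh\to\infty$, $Nh^{2s+1}\to0$ and $\eta$ is given by \eqref{step}, then
\[
\frac{\sqrt{Nh}\,(\hat\theta(t)-\theta(t))}{(d^\top\Sigma d\int K_s^2)^{1/2}}\xrightarrow{\ d\ }\mathcal N(0,1),
\]
where $d=e_1$ for $w_1$, and $d=(w_2e_1-w_1e_2)/(w_1+w_2)^2$ at time $t$ for $\rho$.
\end{enumerate}
\end{theorem}

Our last result shows that the smoothness conditions are sharp. We say that an error $x$ is \emph{unavoidable} over a class if every estimator errs by at least $cx$, with probability at least $1/4$, in some model of the class.

\begin{theorem}[Lower bounds]\label{T_low}
Consider a round robin with any $n\ge3$ and $N=nM\ge1$.
\begin{enumerate}
\item[(i)] Let Assumption \ref{A3} hold with $K\ge0$, and let $N^{1-4\gamma}h\ge1$. For $\bar w_1(t)$, the error $(Nh)^{-1/2}(N^{1-4\gamma}h)^{1/(2+8\gamma)}$ is unavoidable over the models satisfying Assumption \ref{A2}.
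\item[(ii)] Let $\gamma<s/(4s+2)$ and $\vartheta=(1+\frac1{2s}+\frac1{4\gamma})^{-1}$, so that $\vartheta<s/(2s+1)$. For $w_1(t)$, the error $N^{-\vartheta}$ is unavoidable over $\mathcal P_s(w_1)$. For $\rho(t)$, the error $\min\{N^{-\vartheta},M^{-s/(2s+1)}\}$ is unavoidable over $\mathcal P_s(\rho)$, even if $\lambda\equiv1$ is known.
\item[(iii)] For every $\gamma$ and both targets, the error $N^{-s/(2s+1)}$ is unavoidable over $\mathcal P_s(\theta)$.
\end{enumerate}
\end{theorem}

By (i), no estimator can satisfy the conclusion of Theorem \ref{T_clt} throughout the model class when $N^{1-4\gamma}h\to\infty$. By (ii), (iii) and Theorem \ref{T_oracle}, the minimax rate for an $s$-smooth score is $N^{-s/(2s+1)}$ if and only if $\gamma\ge s/(4s+2)$, however $n\ge3$ varies with $N$. When $n\to\infty$, the same is true of a winning probability, even with uniform comparison times.

\section{Discussion}\label{sec_diss}

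Ranking before smoothing separates two time scales that KRC ties together. The opponents need to be stable only during the short memory of the chain, while the bandwidth is chosen for the curve of interest alone. This gives a normal limit under the conditions \eqref{new}, and reweighting gives it the efficient covariance.

Several questions remain open. Below the threshold $s/(4s+2)$ we show that the usual rate is lost, but we do not determine the exact minimax rate. Our lower bounds (i) and (ii) for scores use unknown intensities, and known intensities may help when $n$ is large. We assume a compactly supported kernel, and fixed numbers of comparisons are covered only when they are $\gg\log n$ per scheduled pair. The paper is theoretical, and the data-driven choice of $\eta$ and $h$ is left for numerical study.

\appendix
\section{Proofs of the results in Section \ref{sec_theo}}

After proving Lemma \ref{L_fixed}, we study the mean of $X$ and then its fluctuations. This leads to an entrywise expansion, from which the limit theorems follow. The lower bounds come last.

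We extend $w$ and $\lambda$ as constants beyond time 1. For $\alpha\in\{2,\infty\}$, $|\cdot|_\alpha$ denotes the operator norm on $(\HH,\|\cdot\|_\alpha)$, and $T_2=1$, $T_\infty=T$. For a linear form $\psi$ on $\HH$, $|\psi|$ is its Euclidean norm.

\subsection{Proof of Lemma \ref{L_fixed}}

Give each pair an infinite sequence of independent comparisons. Its first $P_{ij}$ terms follow the Poisson model. Its first $\min(P_{ij},M_{ij})$ terms have the law of the retained data. The Chernoff bound gives $\P(P_{ij}>M_{ij})\le\exp(-\epsilon^2M_{ij}/2)$. The two data sets therefore differ with probability at most $n^2\exp(-\frac12\sqrt{M_*\log n})\to0$. \qed

\subsection{Mixing and bias}

The range of $B(u)$ lies in $\HH$. Define the propagator by $\partial_u\Phi(u,v)=-rB(u)\Phi(u,v)$ and $\Phi(v,v)=I$. It preserves $\HH$ and satisfies $\partial_v\Phi(u,v)=r\Phi(u,v)B(v)$. We have $cg_{ij}\le q_{ij}\le Cg_{ij}$ and $|q_{ij}(u)-q_{ij}(v)|\le Cg_{ij}|u-v|^\gamma$. Bounding absolute row and column sums gives
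\begin{equation}\label{B}
|B(u)|_\alpha\le C,\qquad |B(u)-B(v)|_\alpha\le C|u-v|^\gamma .
\end{equation}

\begin{lemma}[Mixing]\label{L_mix}
The restriction of $B(u)$ to $\HH$ has an inverse $G(u)$, and
\[
|G(u)|_\alpha\le CT_\alpha,\qquad |G(u)-G(v)|_\alpha\le CT_\alpha^2|u-v|^\gamma .
\]
If $\eps\le c_0$ and $c_0$ is small enough, then $|\Phi(u,v)|_\alpha\le Ce^{-cr(u-v)/T_\alpha}$ for $u\ge v$.
\end{lemma}

The operator $G$ plays the role of the group inverse in \citet{Tian}.

\begin{proof}
Freeze the time, write $W=\operatorname{diag}(w)$, and let $\mathcal L=L[(w_iq_{ij})]$. Then $B=\mathcal LW^{-1}$ and $\mathcal L\succeq cL[g]$. For $x\in\HH$, put $z(\tau)=W^{-1}e^{-\tau B}x$. It satisfies $w^\top z=0$ and $\dot z_i=\sum_jq_{ij}(z_j-z_i)$. By Assumption \ref{A1},
\[
\frac{\mathrm d}{\mathrm d\tau}z^\top Wz=-2z^\top\mathcal Lz\le-c\min_{\mu\in\mathbb R}\sum_iw_i(z_i-\mu)^2=-c\,z^\top Wz .
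\]
Thus $|e^{-\tau B}|_2\le Ce^{-c\tau}$. The norm $\|z\|_\infty$ is nonincreasing, so
\[
|e^{-\tau B}|_\infty\le C\min(1,\sqrt n\,e^{-c\tau})\le Ce^{-c'\tau/\log(en)} .
\]
If $T=1$, then $q_{ij}\ge c/n$. With $\bar z=\one^\top z/n$, we get $\dot z_i\le c(\bar z-z_i)$ at a largest coordinate and the reverse inequality at a smallest one. So $\max z-\min z$ decays at rate $c$, and it dominates $\|z\|_\infty$ because $w^\top z=0$. In all cases,
\begin{equation}\label{frozen}
|e^{-\tau B}|_\alpha\le C_1e^{-c\tau/T_\alpha}.
\end{equation}
The claims on $G$ follow from $G=\int_0^\infty e^{-\tau B}\dif\tau$ on $\HH$ and $G(u)-G(v)=G(u)(B(v)-B(u))G(v)$.

Write $\Phi_\tau=\Phi(v+\tau/r,v)$. For any time $v'$, Duhamel's formula gives
\begin{equation}\label{duh}
\Phi_\tau-e^{-\tau B(v')}=\int_0^\tau e^{-(\tau-x)B(v')}\big(B(v')-B(v+x/r)\big)\Phi_x\dif x .
\end{equation}
Choose $\tau_0=CT_\alpha$ so that the right side of \eqref{frozen} is at most $1/4$ at $\tau_0$. Let $\Delta=\sup_{\tau\le\tau_0}|\Phi_\tau-e^{-\tau B(v)}|_\alpha$. By \eqref{B} and \eqref{duh} with $v'=v$,
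\[
\Delta\le C\tau_0^{1+\gamma}r^{-\gamma}(C_1+\Delta)\le C\eps(C_1+\Delta).
\]
For small $c_0$ this gives $\Delta\le1/4$. Hence $|\Phi_{\tau_0}|_\alpha\le1/2$, and $|\Phi_\tau|_\alpha\le C$ for $\tau\le\tau_0$, uniformly in $v$. Iteration completes the proof.
\end{proof}

The next lemma is the source of the squared term in \eqref{rate}. Its proof uses the subdivision argument of \citet{Young} for integrals of H\"older functions, stopped at the scale $1/r$.

\begin{lemma}[Second-order bias]\label{L_bias}
If $\eps\le c_0$, then for $u\ge t_0$ and $t_0\le u_1\le u_2$,
\begin{align}
\|m(u)-w(u)\|_\infty&\le C\big(\eps+e^{-cr(u-t_0)/T}\big),\label{bias1}\\
\Big\|\int_{u_1}^{u_2}(m-w)\Big\|_\infty&\le C\big(\eps^2(u_2-u_1)+T/r\big).\label{bias2}
\end{align}
Consequently, $\|\E\hat w(t)-\bar w(t)\|_\infty\le C(\eps^2+\zeta)$.
\end{lemma}

\begin{proof}
Let $\mu(u)=\Phi(u,t_0)w(t_0)$. By Lemma \ref{L_mix}, $m(u)-\mu(u)=\Phi(u,t_0)(\one-w(t_0))$ has sup norm at most $Ce^{-cr(u-t_0)/T}$, and this bound integrates to at most $CT/r$. It therefore suffices to treat $\mu$.

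Integrate $\partial_v\Phi(u,v)w(u)$ over $[t_0,u]$ and use $B(v)w(v)=0$. This gives
\[
\mu(u)-w(u)=\Phi(u,t_0)\big(w(t_0)-w(u)\big)-r\int_{t_0}^u\Phi(u,v)B(v)\big(w(u)-w(v)\big)\dif v .
\]
By Lemma \ref{L_mix} and Assumption \ref{A2}, the sup norm of the right side is at most $CT^{1+\gamma}r^{-\gamma}\le C\eps$. This proves \eqref{bias1}. Since $\dot\mu=-rB(\mu-w)$, we also obtain
\begin{equation}\label{mu}
\mu-w=-r^{-1}G\dot\mu,\qquad \|\dot\mu\|_\infty\le Cr\eps,\qquad \|\mu(u)-\mu(v)\|_\infty\le CT^2|u-v|^\gamma .
\end{equation}
For the last bound, use the derivative when $|u-v|\le1/r$, and compare $\mu$ with $w$ otherwise.

Put $R[u_1,u_2]=\int_{u_1}^{u_2}(G(u)-G(u_1))\dot\mu(u)\dif u$. If $u_2-u_1\le1/r$, then $\|R[u_1,u_2]\|_\infty\le Cr\eps^2(u_2-u_1)$. For a longer interval with midpoint $v$,
\[
R[u_1,u_2]=R[u_1,v]+R[v,u_2]+\big(G(v)-G(u_1)\big)\big(\mu(u_2)-\mu(v)\big),
\]
and the last term has norm at most $CT^4(u_2-u_1)^{2\gamma}$. Bisect repeatedly until the pieces have length at most $1/r$. Splitting all pieces of length $\delta>1/r$ costs at most $CT^4(u_2-u_1)\delta^{2\gamma-1}$. As $\gamma<1/2$, these costs form a geometric series dominated by the finest level. Their sum is at most $CT^4(u_2-u_1)r^{1-2\gamma}$. Hence $\|R[u_1,u_2]\|_\infty\le Cr\eps^2(u_2-u_1)$ for every interval. Now \eqref{mu} gives
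\[
\int_{u_1}^{u_2}(\mu-w)=-\frac1r\Big(R[u_1,u_2]+G(u_1)\big(\mu(u_2)-\mu(u_1)\big)\Big),
\]
and \eqref{bias2} follows because $\|\mu\|_\infty\le C$. Finally, $\phi$ has total variation $C/h$ and is supported in an interval of length $2h$. Integrating $\int\phi\,(m-w)$ by parts and using \eqref{bias2} proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{T_rate}}

Let $Y_{ij}$ count the wins of $j$ over $i$. These are independent Poisson processes with intensities $Ng_{ij}\lambda_{ij}y^*_{ij}$. Let $\tilde Y_{ij}$ be their compensated versions. We need a Rosenthal inequality with the constants of \citet{Pinelis}, and we prove the form that we use.

\begin{lemma}[Moments]\label{L_mom}
Let $p\ge2$. Let $\psi(v)$ be bounded deterministic linear forms on $\HH$, and let $\xi_{ij}(v)$ be bounded predictable processes with $\|\xi_{ij}(v)\|_{L^p}|\psi(v)|\le\omega(v)$. Then
\[
\Big\|\sum_{i\ne j}\int\xi_{ij}(v)\,\psi(v)(e_j-e_i)\dif\tilde Y_{ij}(v)\Big\|_{L^p}\le C\Big(pN\int\omega^2\Big)^{1/2}+Cp\sup\omega .
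\]
\end{lemma}

\begin{proof}
Call the integrands $H_{ij}$, and let $Z_u$ be the sum of the integrals up to time $u$. We have $\|H_{ij}\|_{L^p}\le\beta:=2\sup\omega$. Since $\sum_{i\ne j}g_{ij}(x_j-x_i)^2\le4\|x\|_2^2$,
\[
\sum_{i\ne j}Ng_{ij}\lambda_{ij}y^*_{ij}\|H_{ij}(v)\|_{L^p}^2\le4\kappa N\omega(v)^2=:V'(v).
\]
Put $V=\int V'$. The first-order Taylor remainder of $|\cdot|^p$ at $z$, with increment $x$, is at most
\[
\tfrac{p^2}2(|z|+|x|)^{p-2}x^2\le\tfrac{ep^2}2|z|^{p-2}x^2+(p+1)^p|x|^p,
\]
as one sees by separating the cases $|x|\le|z|/p$ and $|x|>|z|/p$. It\^o's formula and H\"older's inequality give
\[
\E|Z_u|^p\le F(u):=(p+1)^p\beta^{p-2}V+\frac{ep^2}2\int^u\|Z_v\|_{L^p}^{p-2}V'(v)\dif v .
\]
Hence $(F^{2/p})'\le epV'$, and $\|Z_u\|_{L^p}\le\sqrt{epV}+(p+1)\beta^{1-2/p}V^{1/p}$. The last term is at most $C(p\beta)^{1-2/p}(pV)^{1/p}\le C\max(p\beta,\sqrt{pV})$.
\end{proof}

The update rule reads $\mathrm dX=-rBX\dif u+\eta\dif\mathcal M$, where
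\[
\mathrm d\mathcal M(v)=\sum_{i\ne j}a_{ij}X_i(v-)(e_j-e_i)\dif\tilde Y_{ij}(v).
\]
Since $0\le X_i\le n$, $\mathcal M$ is a martingale. This proves \eqref{mean}, and it also gives
\begin{equation}\label{rep}
X(u)-m(u)=\eta\int_{t_0}^u\Phi(u,v)\dif\mathcal M(v).
\end{equation}
Let $\Xi=\sup_{k,u}\|X_k(u)\|_{L^p}\le n$. Apply Lemma \ref{L_mom} with $\psi(v)=\eta e_k^\top\Phi(u,v)$, for which $|\psi(v)|\le C\eta e^{-cr(u-v)}$. It gives $\|X_k(u)-m_k(u)\|_{L^p}\le C\Xi(\sqrt{p\eta}+p\eta)$. By \eqref{bias1}, $\Xi\le C+C\Xi\sqrt{c_0}$. For small $c_0$, therefore,
\begin{equation}\label{X}
\Xi\le C,\qquad \|X_k(u)-w_k(u)\|_{L^p}\le C\big(\sqrt{p\eta}+\eps+e^{-cr(u-t_0)/T}\big).
\end{equation}
Integrating \eqref{rep} against $\phi$, we find
\begin{equation}\label{rep2}
\hat w_k(t)-\E\hat w_k(t)=\frac1N\int_{t_0}^1\psi_k(v)\dif\mathcal M(v),\qquad
\psi_k(v)=\int_0^\infty\phi(v+\tau/r)\,e_k^\top\Phi(v+\tau/r,v)\dif\tau .
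\end{equation}
Lemma \ref{L_mix} and Minkowski's inequality give $\sup|\psi_k|\le C/h$ and $\int|\psi_k|^2\le C/h$. By Lemma \ref{L_mom}, the $L^p$ norm of \eqref{rep2} is at most $C\sqrt{p/(Nh)}+Cp/(Nh)$. Moreover, $p/(Nh)=p\eta/(rh)\le\zeta$. Together with Lemma \ref{L_bias}, this proves \eqref{rate}.

In the particular case, the hypotheses of \eqref{rate} hold once $Nh\ge Cp$. Both $\eps^2\le r^{-1/2}$ and $\zeta=p/(c_0Nh)$ are then at most $C\sqrt{p/(Nh)}$. Taylor's formula gives $|\bar w_k(t)-w_k(t)|\le Ch^s$. The two bounds follow from $\|w\|_2\ge\sqrt n$, $\|w\|_\infty\ge1$ and $\E\max_k|\xi_k|\le n^{1/p}\max_k\|\xi_k\|_{L^p}$. \qed

\subsection{Expansion results for the streaming method}

\begin{theorem}[Entrywise expansion]\label{T_exp}
Under the conditions of \eqref{rate}, $\hat w(t)-\bar w(t)=\Lambda+R$, where
\[
\Lambda=\frac1N\sum_{i\ne j}a_{ij}w_i(t)\,G(t)(e_j-e_i)\int\phi\dif\tilde Y_{ij}
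\]
and
\[
\max_k\|R_k\|_{L^p}\le C\Big(\sqrt{\frac p{Nh}}\,\big(\sqrt{p\eta}+h^\gamma\big)+\eps^2+\zeta\Big).
\]
\end{theorem}

\begin{proof}
We make two replacements in \eqref{rep2}. The first replaces $\psi_k$ by $\psi_k^0(v)=\phi(v)e_k^\top G(t)$. In the notation of \eqref{duh},
\[
\psi_k(v)-\psi_k^0(v)=\int_0^\infty\big(\phi(v+\tau/r)-\phi(v)\big)e_k^\top\Phi_\tau\dif\tau+\phi(v)\,e_k^\top\int_0^\infty\big(\Phi_\tau-e^{-\tau B(t)}\big)\dif\tau .
\]
Bounded variation gives $\int|\phi(v+x)-\phi(v)|^2\dif v\le Cx/h^2$. So the first term has norm at most $C\sqrt{\zeta/h}$ in $L^2(\mathrm dv)$. For $|v-t|\le h$, \eqref{duh} with $v'=t$ gives $|\Phi_\tau-e^{-\tau B(t)}|_2\le C\tau e^{-c\tau}(h+\tau/r)^\gamma$. As $1/r\le h$, the second term has norm at most $Ch^{\gamma-1/2}$ in $L^2(\mathrm dv)$. Both terms are bounded by $C/h$.

The second replacement puts $w_i(t)$ in place of $X_i(v-)$, and produces $\Lambda_k$. On the support of $\phi$, \eqref{X} gives
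\[
\|X_i(v-)-w_i(t)\|_{L^p}\le C\big(\sqrt{p\eta}+\eps+h^\gamma+e^{-cr(v-t_0)/T}\big).
\]
Thus Lemma \ref{L_mom} applies with $\sup\omega\le C/h$ and $\int\omega^2\le C(p\eta+\eps^2+h^{2\gamma}+\zeta)/h$.

Write $x=\sqrt{p/(Nh)}$. By Lemma \ref{L_mom}, the two replacements cost at most $Cx(\sqrt{p\eta}+h^\gamma+\eps+\sqrt\zeta)+Cx^2$ in $L^p$. Since $x^2\le\zeta$, we have $x\eps+x\sqrt\zeta+x^2\le C(\eps^2+\zeta)$. Lemma \ref{L_bias} bounds the remaining term $\E\hat w(t)-\bar w(t)$.
\end{proof}

\subsection{Proofs of Theorems \ref{T_clt} and \ref{T_eff}}

\paragraph{Proof of Theorem \ref{T_eff}(i):}
The eigenvalues of $L[f]$, $L[bf]$ and $L[b^2f]$ on $\HH$ lie in $[c,C]$. The matrix $J$ is bounded and has range in $\HH$. Hence $\Sigma_{kk}\le C$ and
\begin{equation}\label{varlow}
x^\top\Sigma^*x\ge c\|Jx\|_2^2 .
\end{equation}
Since $J_{kk}=w_k(1-w_k/n)\ge1/(2\kappa^2)$, this gives $\Sigma^*_{kk}\ge c$.

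For arrays indexed by pairs $i<j$, use the inner product $\langle\xi,\xi'\rangle=\sum_{i<j}f_{ij}\xi_{ij}\xi'_{ij}$ and its norm $\|\cdot\|_f$. Put $(\nabla x)_{ij}=x_i-x_j$ and
\[
x^k=L[bf]^+Je_k,\qquad z^k=L[f]^+Je_k,\qquad D^k=b\nabla x^k-\nabla z^k .
\]
For every vector $v$, both $\langle b\nabla x^k,\nabla v\rangle$ and $\langle\nabla z^k,\nabla v\rangle$ equal $v^\top Je_k$. So $D^k$ is orthogonal to every $\nabla v$, and
\begin{equation}\label{gram}
\Sigma_{kl}=\langle b\nabla x^k,b\nabla x^l\rangle=\Sigma^*_{kl}+\langle D^k,D^l\rangle .
\end{equation}
This proves $\Sigma\succeq\Sigma^*$. Orthogonality also gives $\langle D^k,D^k/b\rangle=\langle D^k,(1-1/b)\nabla z^k\rangle$. Thus, for any array $b$ with entries in $[c,C]$,
\begin{equation}\label{cont}
\|D^k\|_f\le C\|(b-1)\nabla z^k\|_f .
\end{equation}
For a round robin, let $\check x^k=w_ke_k/\sum_{j\ne k}b_{kj}f_{kj}$. All entries of $L[bf]\check x^k-Je_k$ are $O(1/n)$, so $\|\nabla(\check x^k-x^k)\|_f=O(n^{-1/2})$. Substituting $\check x^k$ for $x^k$ in the first equality of \eqref{gram} gives \eqref{diag}. \qed

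\paragraph{Proof of Theorem \ref{T_clt}:}
We use two results from \citet[Proposition 2.1 and Lemma A.1]{CCK}.
\begin{enumerate}
\item[(a)] Let $V_1,\dots,V_\nu$ be independent, identically distributed, centered vectors in $\mathbb R^d$, with $\nu\ge4$ and $d\ge3$. Suppose each coordinate has variance at least $c$ and satisfies $\E\exp(|V_{1k}|/C)\le2$. Then $\nu^{-1/2}\sum_lV_l$ and the centered Gaussian vector with the same covariance give each rectangle probabilities that differ by at most $C'(\log^7(d\nu)/\nu)^{1/6}$.
\item[(b)] For a centered Gaussian vector in $\mathbb R^d$, $d\ge3$, with variances at least $c$, moving all faces of a rectangle by $x$ changes its probability by at most $C'x\sqrt{\log d}$.
\end{enumerate}
Repeating a coordinate covers $d<3$.

Condition \eqref{cond} implies $\eta^2Nh/\ell\to\infty$, and hence $Nh/\ell^7\to\infty$ and $\eps,\zeta\to0$. Theorem \ref{T_exp} with $p=2\ell$ gives
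\begin{equation}\label{small}
\sqrt{Nh\ell}\;\E\max_{k\in S}|R_k|\le C\big(\sqrt{\eta\ell^3}+h^\gamma\ell+\sqrt{Nh\ell}\,(\eps^2+\zeta)\big)\to0 .
\end{equation}

We next compute the covariance $\Omega'$ of $\sqrt{Nh}\,\Lambda$. At time $t$ we have $w_iq_{ij}=b_{ij}f_{ij}$, so $B=L[bf]W^{-1}$. Solving $Bx=y$ in $\HH$ gives $G=JL[bf]^+$. Also,
\[
a_{ij}^2g_{ij}\lambda_{ij}\big(w_i^2y^*_{ij}+w_j^2y^*_{ji}\big)=b_{ij}^2f_{ij}.
\]
On the support of $\phi$, every intensity is within a factor $1+O(h^\gamma)$ of its value at $t$. With $\Omega=\Sigma\int K^2$, it follows that $(1-Ch^\gamma)\Omega\preceq\Omega'\preceq(1+Ch^\gamma)\Omega$. We can therefore realize $Z'\sim\mathcal N(0,\Omega')$ as $(1-Ch^\gamma)^{1/2}Z$ plus an independent Gaussian vector with variances $O(h^\gamma)$. Then
\begin{equation}\label{couple}
\sqrt\ell\;\E\max_{k\in S}|Z'_k-Z_k|\le C\sqrt{h^\gamma\ell^2}\to0 .
\end{equation}

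Let $\nu=\lceil Nh\rceil$, and write each $Y_{ij}$ as a superposition of $\nu$ independent Poisson processes with equal intensities. This gives $\sqrt{Nh}\,\Lambda=\nu^{-1/2}\sum_lV_l$ with independent, identically distributed $V_l$. Each $V_{lk}$ is a centered compound Poisson variable with jumps bounded by $C$ and variance $\Omega'_{kk}\in[c,C]$. Hence $\E e^{xV_{lk}}\le e^{Cx^2}$ for $|x|\le1$. By (a), the laws of $\sqrt{Nh}\,\Lambda_S$ and $Z'_S$ agree on rectangles up to $o(1)$. By (b), the perturbations \eqref{small} and \eqref{couple} change these probabilities by $o(1)$.

Finally, let $T=1$ and assume \eqref{new} and \eqref{step}. Then $\eta\to0$, $\sqrt{Nh}\,\zeta\le(Nh)^{-1/4}$ and $Nh\eps^4\le(N^{1-4\gamma}h)^{1/2}$. So \eqref{cond} holds for bounded $\ell$. \qed

\paragraph{Proof of Theorem \ref{T_eff}(ii):}
By \eqref{X} and $t-h\ge h$, we have $\max_i\E(\tilde w_i-w_i(t))^2\to0$. The comparisons after $t-h$ are independent of $\tilde w$, and Theorem \ref{T_clt} is uniform in the weights. It therefore applies conditionally on $\tilde w$.

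Multiplying $b$ by a constant does not change $\Sigma$. We may thus take $b_{ij}=(w_i+w_j)/(\tilde w_i+\tilde w_j)$, for which $\max_{i,j}\E(b_{ij}-1)^2\to0$. The vector $z^k$ is deterministic and $\|\nabla z^k\|_f^2=\Sigma^*_{kk}\le C$. So \eqref{cont} gives $\E\|D^k\|_f^2\to0$, and \eqref{gram} gives $\Sigma_{kl}-\Sigma^*_{kl}=o_p(1)$. In bounded dimension, with variances bounded below, Gaussian rectangle probabilities are uniformly continuous in the covariance. This proves the first claim.

Let $\tilde f$ and $\tilde J$ be the plug-in versions of $f$ and $J$. Then $\tilde f=b'f$, where $b'_{ij}\in[c,C]$ and $\max_{i,j}\E(b'_{ij}-1)^2\to0$. By \eqref{cont} for $b'$, the array $\nabla L[\tilde f]^+Je_k-\nabla z^k$ has norm $o_p(1)$. Its inner product with $\nabla z^l$ is the $(l,k)$ entry of $JL[\tilde f]^+J-\Sigma^*$. To finish, note that $L[\tilde f]^+$ is bounded and
\[
\|(\tilde J-J)e_k\|_2\le C|\tilde w_k-w_k|+C\|\tilde w-w\|_2/n=o_p(1). \qquad\qed
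\]

\subsection{Proof of Theorem \ref{T_oracle}}

The hypothesis on $\gamma$ is equivalent to $1-4\gamma\le1/(2s+1)$. In case (i), it gives $\eps^2+\zeta\le C(Nh)^{-1/2}=CN^{-s/(2s+1)}$. In case (ii), it gives \eqref{new}. If $w_1$ is $s$-smooth, then $|\bar w_1(t)-w_1(t)|\le Ch^s$, so the claims for $w_1$ follow from Theorems \ref{T_rate} and \ref{T_clt}.

For $\rho$, apply \eqref{rate} with the kernels $v^j1_{\{|v|\le1\}}$. In both cases, for each fixed $j$,
\begin{equation}\label{poly}
\int_{-1}^1v^j(X_k-w_k)(t+hv)\dif v=O_p((Nh)^{-1/2}).
\end{equation}
In particular, $\hat D=(w_1+w_2)(t)I+o_p(1)$. Let $P(v)$ be the Taylor polynomial of $\rho(t+hv)$ of degree $\lceil s\rceil-1$. Since $P$ lies in the span of $U$,
\[
\hat\rho(t)-\rho(t)=U(0)^\top\hat D^{-1}\int_{-1}^1U(v)\big[(1-P(v))X_1(t+hv)-P(v)X_2(t+hv)\big]\dif v .
\]
With $w$ in place of $X$, the bracket equals $(w_1+w_2)(\rho-P)=O(h^s)$. For the contribution of $X-w$, use \eqref{poly} and the fact that the coefficients of $P-\rho(t)$ are $O(h)$. We obtain
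\[
\hat\rho(t)-\rho(t)=d^\top\big(\hat w(t)-\bar w(t)\big)+O_p(h^s)+o_p((Nh)^{-1/2}),
\]
where $\hat w$ and $\bar w$ use the kernel $K_s$. This proves (i). For (ii), note that $Jd=\rho(1-\rho)(e_1-e_2)$, so $d^\top\Sigma d\ge c$ by \eqref{varlow}. Apply Theorem \ref{T_clt} with $S=\{1,2\}$ along subsequences on which the corresponding block of $\Sigma$ converges. The sequence of models was arbitrary, so the conclusions are uniform. \qed

\subsection{Proof of Theorem \ref{T_low}}

We compare two mixtures of models whose mean intensities agree, as \citet{KBRW} do for treatment effects. Conditioning on the observation times and grouping nearby ones follows \citet{SGWH}.

A \emph{random phase} at scale $\delta$ is a process $\Theta(u)$ on the circle $\mathbb R/2\pi\mathbb Z$, defined as follows. Its values on the grid $\delta\mathbb Z$ are independent and uniform. Between grid points it moves at constant speed along a shortest arc. It is $(\pi/\delta)$-Lipschitz, and times more than $2\delta$ apart use disjoint grid values. By rotation invariance, $\Theta(u)$ is uniform for every $u$.

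\begin{lemma}[Mixtures]\label{L_test}
Take independent, unobserved random phases at a scale $\delta\le1/N$. Under hypothesis $b\in\{0,1\}$, and given the phases, one observes independent Poisson processes on $[0,1]$. Process $e$ has intensity $MF_{b,e}(u,\Theta_e(u))$, where $\Theta_e$ is one of the phases and $F_{b,e}\in[1/4,3/4]$. Assume that:
\begin{enumerate}
\item[(a)] each phase drives at most $4n$ processes;
\item[(b)] $F_{0,e}(u,\cdot)=F_{1,e}(u,\cdot)$, unless $|u-t|\le h$ and $e$ is one of at most $4n$ special processes;
\item[(c)] $\E F_{b,e}(u,\Theta_e(u))=\bar F_e(u)$ does not depend on $b$, and $|F_{b,e}-\bar F_e|\le\omega$.
\end{enumerate}
Then the squared Hellinger distance between the two laws of the data is at most $CN^2h\delta\omega^4$.
\end{lemma}

\begin{proof}
Generate each process from candidate points of rate $M$, accepting a point with probability $F_{b,e}$. Revealing all candidates and their acceptance marks can only increase the distance. Condition on the candidates, whose law does not depend on $b$. For each phase, merge its candidates and cut them into clusters at gaps longer than $2\delta$. Under either hypothesis, the marks of different clusters are independent.

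Consider a cluster of $k$ points. Relative to independent marks with probabilities $\bar F_e$, its marks have density $\E\prod_{l\le k}(1+\epsilon_l)$, where $\E\epsilon_l=0$ and $|\epsilon_l|\le4\omega$. If $k\omega\le1$, this density differs from 1 by at most $(1+4\omega)^k-1-4k\omega\le Ck^2\omega^2$. The squared Hellinger distance between the two hypotheses on the cluster is therefore at most $Ck^4\omega^4$. The same bound is trivial if $k\omega>1$. The distance is zero if $k=1$, or if the cluster contains no special point in $[t-h,t+h]$.

The expected number of such special points is at most $8Nh$. Each phase has candidates at rate at most $4N$. Given a point at a specified time, the number of other points in its cluster is stochastically dominated by the sum of two geometric variables with tails $(1-e^{-8N\delta})^j$. As $N\delta\le1$, this gives $\E[k^41_{\{k\ge2\}}]\le CN\delta$. Squared Hellinger distances are subadditive over independent clusters. Summing over the special points by Mecke's formula proves the lemma.
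\end{proof}

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$, with $\chi(0)=1$. Let the parameters satisfy
\begin{equation}\label{par}
\delta\le h\le1,\qquad x=\delta^{2\gamma},\qquad N\delta\le1,\qquad N^2h\delta x^2\le1 .
\end{equation}
For a small constant $c_1$, put $\sigma(u)=c_1\sqrt x\,\chi((u-t)/h)$. The functions $\sigma$ and $\sigma\cos(\Theta+\text{const})$ are bounded by $c_1\delta^\gamma$ and have Lipschitz constant at most $Cc_1\delta^{\gamma-1}$. They are therefore $\gamma$-H\"older with constant $Cc_1$. Below we specify unnormalized scores $v_i$ and set $w_i=nv_i/\sum_jv_j$. For small $c_1$, all the resulting $w_i$ and $\lambda_{ij}$ lie in $[1/2,2]$ and have H\"older constant at most $Cc_1$. So Assumption \ref{A2} holds for every realization of the phases.

\paragraph{The construction for a score:}
Partition $\{2,\dots,n\}$ into groups of two or three items, and give each group its own phase $\Theta$. Under both hypotheses, the $l$th member $j$ of a group of size $k$ has
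\[
v_j=1+\sigma\cos(\Theta+2\pi l/k).
\]
Thus $\sum_{j\ge2}v_j=n-1$. For $i,j\ge2$, take $\lambda_{ij}=(v_i+v_j)/2$, so that $j$ beats $i$ with intensity $Mv_j/2$. The hypotheses differ only for item 1:
\[
H_0:\ v_1=1,\quad\lambda_{1j}=\frac{v_1+v_j}2;\qquad\qquad
H_1:\ v_1=\sqrt{1-\sigma^2},\quad\lambda_{1j}=\frac{v_1+v_j}{2v_j}.
\]
The intensities of ``$j$ beats 1'' and ``1 beats $j$'' are $\frac M2(v_j,1)$ under $H_0$ and $\frac M2(1,v_1/v_j)$ under $H_1$. Both pairs have mean $\frac M2(1,1)$, because $\E(1+\sigma\cos\Theta)^{-1}=(1-\sigma^2)^{-1/2}$. Each phase drives at most $3n$ processes, and $2(n-1)$ processes are special. Lemma \ref{L_test} with $\omega=Cc_1\sqrt x$ bounds the squared Hellinger distance by $Cc_1^4$. For small $c_1$, the total variation distance is at most $1/2$.

The score $w_1=nv_1/(v_1+n-1)$ is deterministic under each hypothesis. It equals 1 under $H_0$ and is at most $1-\sigma^2/3$ under $H_1$. So the two values of $w_1(t)$ differ by at least $cx$, and so do those of $\bar w_1(t)$ when $K\ge0$. Any test errs with probability at least $1/4$ under one of the two mixtures. Hence the error $x$ is unavoidable over any class that contains these models.

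For (i), take $\delta=(N^2h)^{-1/(1+4\gamma)}$. Then $N\delta=(N^{1-4\gamma}h)^{-1/(1+4\gamma)}\le1\le Nh$ and $N^2h\delta x^2=1$. So \eqref{par} holds, and $x=(Nh)^{-1/2}(N\delta)^{-1/2}$ is the stated error.

For (ii), take any $x\le N^{-\vartheta}$, and put $h=x^{1/s}$ and $\delta=x^{1/(2\gamma)}$. Then $N^2h\delta x^2=N^2x^{2/\vartheta}\le1$. Since $\gamma<s/(4s+2)$, we have $2\gamma<s$ and $2\gamma<\vartheta$, which give the rest of \eqref{par}. Under $H_1$, $w_1$ is a smooth function of $\sigma^2=c_1^2h^s\chi^2((u-t)/h)$. Thus $w_1(u)=1+c_1^2h^s\Psi((u-t)/h)$, where the derivatives of $\Psi$ of each fixed order are bounded uniformly in $n$ and $h$. So $w_1$ is $s$-smooth for small $c_1$. The choice $x=N^{-\vartheta}$ proves the claim for $w_1$.

\paragraph{The construction for a winning probability:}
Take $x=\min\{N^{-\vartheta},M^{-s/(2s+1)}\}$, with $h=x^{1/s}$ and $\delta=x^{1/(2\gamma)}$ as before. Let $\lambda\equiv1$ and
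\[
v_1=e^{\beta+\xi},\qquad v_2=e^{-\beta+\xi},\qquad v_j=1\quad(j\ge3).
\]
Under $H_0$, set $\xi=0$ and $\beta=\beta_0=1/10$. Under $H_1$, set $\xi=\sigma\cos\Theta$ with a single phase, and let $\beta(u)$ solve
\[
\E\,\varsigma\big(\beta+\sigma(u)\cos\Theta(u)\big)=\varsigma(\beta_0),\qquad\varsigma(z)=(1+e^{-z})^{-1}.
\]
The left side is analytic in $(\beta,\sigma)$ and even in $\sigma$. By the implicit function theorem, $\beta$ is an analytic function of $\sigma^2$, with
\[
\beta=\beta_0+\tfrac14\tanh(\beta_0/2)\,\sigma^2+O(\sigma^4).
\]
Hence $\rho=\varsigma(2\beta)$ is deterministic and $s$-smooth, and its two values at $t$ differ by at least $cx$.

By construction, the mean probability that item 1 beats an item $j\ge3$ is the same under both hypotheses. The same is true for item 2, since $\xi(u)$ has a symmetric law and $\varsigma(-z)=1-\varsigma(z)$. Lemma \ref{L_test} applies to these $4(n-2)$ processes and gives the bound $Cc_1^4$. The remaining processes do not involve the phase. Among them only those of the pair $\{1,2\}$ change, and they add at most $CMhc_1^4x^2\le Cc_1^4$ to the squared Hellinger distance. This completes (ii).

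For (iii), let $h=N^{-1/(2s+1)}$, $\lambda\equiv1$ and $v_j=1$ for $j\ge2$. Compare $v_1=1$ with $v_1=1+c_1h^s\chi((u-t)/h)$. Both targets are $s$-smooth and change by at least $ch^s$ at $t$. The squared Hellinger distance is at most $Cc_1^2Nh^{2s+1}=Cc_1^2$, and the same testing argument applies. \qed

\end{document}
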